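# A Characterization of When Apprenticeship Learning Reduces to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to turn a classifier that is accurate on an expert's states into a policy that performs like the expert at every horizon, given the dynamics and a few demonstrated states. No policy class or reward class is assumed. We show that one quantity decides whether this is possible: the *fragility* of the expert's Markov chain, that is, the probability mass that can be split into small pieces by cutting few transitions. A polynomial-time cascade loses, per step, at most four times the fragility, plus powers of the classification error and of the inverse sample size. The bound involves no horizon, number of states, concentration coefficient or mixing time. Conversely, every irreducible chain, observed with one step of look-ahead, is the chain of an expert on which any given learner loses essentially the fragility, even with queries to the expert. Compounding errors can therefore be undone on a family of experts if and only if its fragility vanishes at small scales.

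## 1 Introduction

In Apprenticeship Learning (AL), an agent has to control a Markov Decision Process (MDP) as well as an expert does, without seeing the reward. The simplest method is to train a classifier to predict the expert's actions. Its errors compound, since one wrong action may lead to states where the classifier is useless. An error rate $\epsilon_C$ on the expert's states can cost about $\min(1,\epsilon_C/(1-\gamma))$ per step [15,20]. As the discount factor $\gamma$ approaches one, no fixed accuracy is enough.

Klein, Piot, Geist and Pietquin [9] proposed to use an off-the-shelf classifier as the first stage of a cascade, called CSI. Its later stages bring in the dynamics, and the MDP is solved only once. In their experiments the cascade does much better than the classifier it starts from. Their theorem does not explain this. It says that the expert is near-optimal for the *learned* reward, which gives no guarantee under the *true* reward. Indeed, if their regression is exact, the classifier itself is optimal for the learned reward.

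We ask what any such cascade can achieve. Given an arbitrary classifier with a small error rate, the dynamics, and a number of demonstrated states that depends neither on the horizon nor on the size of the MDP, when can the expert's performance be recovered? The demonstrations miss almost every state, and the classifier may leave the expert's states long before it has spread over them.

The answer is a property of the expert's Markov chain. Call a chain fragile if a sizable part of it can be divided into pieces of small probability between which it rarely moves. Rare errors can then hide an independent secret in each piece. We prove that this is the only obstacle. The starting point is that, outside the fragile part, the long-run distribution of the (slightly perturbed) classifier is nearly *proportional* to that of the expert on each of a few regions, even if the two distributions are almost singular. It remains to find these regions and reweight them.

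The resulting algorithm (Sec. 3) runs in polynomial time and plans once. It is analyzed in Sec. 4, where we also prove a lower bound for every irreducible chain and deduce the characterization. Earlier work is discussed in Sec. 5 and examples are given in Sec. 6.

## 2 Background and Notation

We write $\Delta_X$ for the distributions on a finite set $X$, and $\|p-p'\|=\sum_i(p_i-p'_i)_+$ for the total variation distance. The Euclidean norm is $|\cdot|$.

An MDP has finite state and action spaces $S$ and $A$, dynamics $P(y|s,a)$, a reward $R\in[0,1]^{S\times A}$ and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$, possibly randomized, has transition matrix $P_\pi$. The value function of a policy is $V^\pi_R$. For $\nu\in\Delta_S$, we write $\nu\otimes\pi$ for the distribution $\nu(s)\pi(a|s)$.

The expert $\pi_E$ is a stationary policy with transition matrix $P_E$ and a stationary distribution $\rho_E$. Following [9], values are averaged over $\rho_E$. The per-step loss of a policy is

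$$\mathcal L_{R,\gamma}(\pi)=(1-\gamma)\,\mathbf E_{s\sim\rho_E}\big[V_R^{\pi_E}(s)-V_R^{\pi}(s)\big].$$

The learner knows $P$. It receives a fixed stationary policy $\pi_C$, the classifier, and independent states $s_1,\dots,s_n\sim\rho_E$. It does not know $\pi_E$, $\rho_E$ or the reward.

A *chain* $M$ is a finite transition matrix together with a stationary distribution. If $(U_t)$ is its stationary trajectory, $M^+$ denotes the chain of the pairs $(U_t,U_{t+1})$. This is the same process observed with one step of look-ahead. The *expert's chain* is $(P_E,\rho_E)$, restricted to the support of $\rho_E$.

## 3 The Cascading Algorithm

The algorithm has one small parameter $x>0$. Put

$$\epsilon=2x^{17},\qquad \ell=\lceil\ln(1/x)\rceil,\qquad N=2\lceil 2\ell/x\rceil .$$

The first step evaluates the classifier. Let

$$K(s,y)=(1-x^{17})P_{\pi_C}(s,y)+x^{17}/|S|,$$

let $m$ be the stationary distribution of $K$, and let $w(s,y)=m(s)K(s,y)$. Note that $m_{\min}=\min_sm(s)\ge x^{17}/|S|$.

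The second step looks for groups of states that $K$ ties together. Their $m$-mass is unknown, so we try every *scale*, meaning every integer power of two $v\in[m_{\min},x^{-4}]$. For each scale, $G_v$ is a feasible solution, optimal up to an additive $2\epsilon m_{\min}$, of the semidefinite program

$$\begin{aligned}\text{minimize}\quad&\sum_{s,y}w(s,y)\big(1-G(s,y)\big)+\frac1v\sum_{s,y}m(s)m(y)G(s,y)\\ \text{subject to}\quad&G\succeq0,\quad G(s,y)\ge0,\quad G(s,s)=1.\end{aligned}\tag{1}$$

The *ball* of scale $v$ around $s$ is $B_v(s)=\{y:G_v(s,y)\ge7/8\}$.

The third step uses the demonstrations. The first $N$ states, called *centers*, select a few balls, which define a partition of $S$. The other states give the weights of its cells. Inside each cell we keep the shape of $m$.

The last step is a single linear program over the stationary state-action distributions

$$\mathcal D=\Big\{\mu\in\Delta_{S\times A}:\ \sum_a\mu(y,a)=\sum_{s,a}\mu(s,a)P(y|s,a)\ \text{ for all }y\Big\}.$$

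**Algorithm 1.** Reweighting cascade

> ***Given*** $P$, $\pi_C$, $x$ and $s_1,\dots,s_n$.
>
> ***Compute*** $m$ and the matrices $G_v$.
>
> ***Set*** $\sigma_i$, for $i\le N$, to the least scale $v\ge m(s_i)$ such that $B_v(s_i)$ contains a center $s_j$ with $j\ne i$. Skip $i$ if there is none.
>
> ***List*** all balls $B_v(s_i)$ with $\sigma_i\le v\le x^{-8}\sigma_i$, by increasing scale.
>
> ***Construct*** a partition $\mathcal C$ by assigning each state to the first listed ball that contains it. The remaining states form one more cell. Discard empty cells.
>
> ***Estimate*** $\nu=\sum_{C\in\mathcal C}\hat p_C\,m(\cdot\,|C)$, where $\hat p_C$ is the fraction of $s_{N+1},\dots,s_n$ lying in $C$.
>
> ***Solve*** $\hat\mu\in\operatorname{argmin}_{\mu\in\mathcal D}\|\mu-\nu\otimes\pi_C\|$.
>
> ***Output*** $\hat\pi(a|s)=\hat\mu(a|s)$, with $\hat\pi=\pi_C$ on states of zero $\hat\mu$-mass.

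There are $O(\log(|S|/x))$ scales. The feasible set of (1) is bounded, and the matrix with all off-diagonal entries equal to $1/2$ is strictly feasible. On rational inputs the ellipsoid method [8] therefore runs the whole algorithm in polynomial time.

## 4 Analysis

In this section we bound the loss of $\hat\pi$ for all rewards and discount factors at once, and then show that the main term of the bound is unavoidable. The bound depends on:

- the classification error $\epsilon_C=\mathbf E_{s\sim\rho_E}\|\pi_E(\cdot|s)-\pi_C(\cdot|s)\|$, which is the usual error rate when both policies are deterministic;
- the number $n$ of demonstrated states;
- the *fragility* $F_E$ of the expert's chain. For a chain $M$ with stationary distribution $\rho$, the *cut* of a partition $\mathcal P$ of its states is the probability that a stationary transition changes cell, and

$$F_M(x)=\max_{\mathcal P:\ \operatorname{cut}(\mathcal P)\le x}\ \ \sum_{C\in\mathcal P:\ \rho(C)\le x}\rho(C).$$

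The function $F_M$ is nondecreasing, with values in $[0,1]$.

**Theorem 1.** *There is an absolute constant $x_0>0$ with the following property. Let $0<x\le x_0$, $\epsilon_C\le x^{17}$ and $n\ge x^{-4}$. For every finite MDP and every expert, Alg. 1 satisfies*

$$\mathbf E\,\|\nu-\rho_E\|\le F_E(x)+14x\qquad\text{and}\qquad \mathbf E\,\sup_{R,\gamma}\mathcal L_{R,\gamma}(\hat\pi)\le4F_E(x)+60x .$$

*Proof.* Write $\rho=\rho_E$, $F=F_E(x)$ and $\Lambda=(100\ell/x)^2$. Inequalities between explicit functions of $x$ are claimed for small $x$, which defines $x_0$.

Let $X\sim\rho$ and $Y\sim P_E(X,\cdot)$, so that $Y\sim\rho$. We have $\sum_s\rho(s)\|P_E(s,\cdot)-K(s,\cdot)\|\le\epsilon$. Coupling the two kernels maximally gives an event $\Omega$ such that

$$\Pr(\Omega^c)\le\epsilon,\qquad \Pr(X=s,\,Y=y,\,\Omega)\le\rho(s)K(s,y).\tag{2}$$

*Step 1: the ratio $m/\rho$ varies slowly.* Put $g=m/\rho$ on the support of $\rho$. We claim that, for every $t>0$,

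$$\mathbf E\,\big|\min(g(X),t)-\min(g(Y),t)\big|\le t\sqrt{2\epsilon}.\tag{3}$$

By (2) and the stationarity of $m$,

$$\mathbf E[g(X)\mathbb 1_\Omega\mid Y=y]\le\frac1{\rho(y)}\sum_sm(s)K(s,y)=g(y).$$

Hence $h=\min(g/t,1)$ satisfies $\mathbf E[h(X)\mathbb 1_\Omega|Y]\le h(Y)$, and so $\mathbf E[h(X)|Y]-h(Y)\le\Pr(\Omega^c|Y)$. As $X$ and $Y$ have the same law and $0\le h\le1$,

$$\mathbf E\big(h(X)-h(Y)\big)^2=2\,\mathbf E\big[(1-h(Y))(h(X)-h(Y))\big]\le2\epsilon .$$

The Cauchy–Schwarz inequality gives (3).

*Step 2: plateaus.* For $1\le j\le\lfloor1/x\rfloor$, let $t_j$ be the least $t$ with $\Pr(g(X)\le t)\ge jx$. Every interval that contains $g(X)$ with probability above $x$ contains some $t_j$.

For each $j$, draw one threshold uniformly in $[t_j/(1+x),t_j]$ and one uniformly in $[t_j,(1+x)t_j]$. Almost surely no threshold is a value of $g$. Partition the support of $\rho$ according to the position of $g$ among the thresholds. By (3), each threshold separates $g(X)$ from $g(Y)$ with probability at most $(1+x)\sqrt{2\epsilon}/x$. There are at most $2/x$ thresholds, so some draw gives a partition $\mathcal P$ with

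$$\operatorname{cut}(\mathcal P)\le8x^{13/2}.$$

Call its cells of mass above $x$ *plateaus*. There are at most $1/x$ of them. The interval defining a plateau $T$ contains some $t_j$, so it lies between the two thresholds drawn for $j$. With $g_T=m(T)/\rho(T)$, this gives

$$\max_Tg\le(1+3x)\min_Tg,\qquad g_T/2\le g\le2g_T\ \text{ on }T.\tag{4}$$

For any nonempty $T\subseteq S$, define $\partial(T)=w(T\times T^c)+\epsilon\,m(T)$. For a plateau, put $\kappa_T=\partial(T)/g_T$. By (4), summing over plateaus,

$$\sum_T\kappa_T\le2\sum_T\sum_{s\in T}\rho(s)\big(K(s,T^c)+\epsilon\big)\le2\big(\operatorname{cut}(\mathcal P)+2\epsilon\big)\le20x^{13/2}.\tag{5}$$

Let $v_T$ be the power of two in $[\Lambda g_T,2\Lambda g_T)$. Since $m(T)\le g_T\le1/x$, it is a scale, and $v_T\ge m(T)$.

*Step 3: the semidefinite program.* For every scale $v$ and every nonempty $T\subseteq S$,

$$\sum_{s\in T,\,y\notin T}m(s)m(y)G_v(s,y)\le v\,\partial(T),\tag{6}$$

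$$\sum_{s,y\in T}w(s,y)\big(1-G_v(s,y)\big)\le2\,\partial(T)+m(T)^2/v.\tag{7}$$

To see this, note that $w(T^c\times T)=w(T\times T^c)$ by stationarity. Set to zero the entries of $G_v$ between $T$ and $T^c$. The matrix stays feasible. The first sum in (1) increases by at most $2w(T\times T^c)$, and the second term decreases by $2/v$ times the left side of (6). The objective cannot drop by more than $2\epsilon m_{\min}\le2\epsilon m(T)$, which proves (6).

Now also set to one all entries in $T\times T$. The matrix is still feasible. This further change removes the left side of (7) from the objective and adds at most $m(T)^2/v$. Comparing again with $G_v$ proves (7).

Write $G_v$ as the Gram matrix of unit vectors. Then $B_v(s)$ consists of the states whose vectors lie within distance $1/2$ of that of $s$. Two states of one ball are thus at distance at most $1$. Together with (6) for $T=\{s\}$, this yields

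$$G_v\ge\tfrac12\ \text{ on }B_v(s)\times B_v(s),\qquad m\big(B_v(s)\setminus\{s\}\big)\le2v.\tag{8}$$

*Step 4: most states have many neighbors.* For $s$ in a plateau $T$, let $\phi_s$ be its vector at scale $v_T$. Call a state $s$ *dense* if it lies in a plateau $T$ and

$$\rho\{y\in T:|\phi_y-\phi_s|\le1/4\}>x/2 .$$

We show that

$$\rho(\text{states that are not dense})\le F+6x.\tag{9}$$

Let $Z=|\phi_X-\phi_Y|$ when $\Omega$ holds and $X,Y$ lie in the same plateau, and $Z=0$ otherwise. By (2), (4), (7) and (5),

$$\mathbf EZ^2\le\sum_T\frac4{g_T}\Big(2\partial(T)+\frac{m(T)^2}{v_T}\Big)\le8\sum_T\kappa_T+\frac4\Lambda\le\frac5\Lambda .$$

Refine $\mathcal P$ by splitting each plateau with $26\ell$ independent uniformly random hyperplanes through the origin. One hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ [7]. For vectors at distance $d$, this lies between $d/\pi$ and $d/2$. The expected cut of the refined partition is therefore at most

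$$8x^{13/2}+\epsilon+13\ell\sqrt{5/\Lambda}\le x/3 .$$

Let $\beta$ be the $\rho\times\rho$-mass of the pairs that share a refined cell inside a plateau although their vectors are more than $1/4$ apart. Then $\mathbf E\beta\le(1-1/13)^{26\ell}\le x^2$. By Markov's inequality, some refinement has cut at most $x$ and $\beta\le3x^2$.

In that refinement, the cells of mass at most $x$ have total mass at most $F$, by the definition of fragility. Any other cell lies in a plateau. If such a cell contains a state $s$ that is not dense, then a part of the cell of mass above $x/2$ is more than $1/4$ away from $s$. These states $s$ have total mass at most $2\beta/x\le6x$. This proves (9).

*Step 5: the listed balls cover the dense states.* Give each cell of $\mathcal C$ the scale of its ball, and give the leftover cell scale $\infty$. Call a state *covered* if it lies in a plateau $T$ and its cell has scale at most $v_T$.

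Let $\mathcal E$ be the event that some center $s_i$ lies in a plateau $T$ and has $\sigma_i\le x^5g_T$. In that case there is $j\ne i$ such that $s_i$ belongs to

$$\bigcup_{v\le x^5g_T}\{s\in B_v(s_j):m(s)\le v\}.$$

By (8), this set has $m$-mass at most $\sum_{v\le x^5g_T}3v\le6x^5g_T$. By (4), its intersection with $T$ has $\rho$-mass at most $12x^5$. The centers are independent, so a union bound over $i,j,T$ gives $\Pr(\mathcal E)\le12N^2x^4\le x$.

Fix a dense state $y\in T$. The first $N/2$ centers all miss the set $\{s\in T:|\phi_s-\phi_y|\le1/4\}$ with probability at most $e^{-\ell}\le x$, and likewise for the other $N/2$. With probability at least $1-3x$, this set thus contains centers $s_i$ and $s_j$ with $i\neq j$, and $\mathcal E$ fails. Then $s_j\in B_{v_T}(s_i)$ and $m(s_i)\le v_T$, so

$$\sigma_i\le v_T<2\Lambda x^{-5}\sigma_i\le x^{-8}\sigma_i .$$

The ball $B_{v_T}(s_i)$ is therefore listed. It contains $y$, so $y$ is covered. With (9),

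$$\mathbf E\,\rho(\text{states that are not covered})\le F+9x.\tag{10}$$

*Step 6: the estimate of $\rho$.* Fix the centers and put $\bar\nu=\sum_C\rho(C)\,m(\cdot|C)$. The number of cells is $|\mathcal C|=O(\ell^2/x)$.

Consider the pairs $(C,T)$ in which $T$ is a plateau and $C$ is a cell of scale at most $v_T$ that meets $T$. The sets $C\cap T$ partition the covered states. For such a pair, put $a_{C,T}=m(C\cap T)$ and $b_{C,T}=m(C\setminus T)$, abbreviated $a$ and $b$. By (4), every $y\in C\cap T$ satisfies

$$\bar\nu(y)\ge\frac{\rho(C\cap T)\,m(y)}{a+b}\ge\frac{\rho(y)}{1+3x}\cdot\frac a{a+b}.$$

Since $\rho(C\cap T)\le2a/g_T$ and $2ab/(a+b)\le\sqrt{ab}$, we get

$$\sum_{y\in C\cap T}\big(\rho(y)-\bar\nu(y)\big)_+\le3x\,\rho(C\cap T)+\frac{\sqrt{ab}}{g_T}.\tag{11}$$

The cells of one scale $v$ are disjoint, and each lies in a ball of that scale. By (8) and (6), their products $a_{C,T}b_{C,T}$ sum to at most $2v\,\partial(T)$. Summing over the powers of two $v\le v_T$,

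$$\sum_Ca_{C,T}\,b_{C,T}\le4v_T\,\partial(T)\le8\Lambda g_T^2\kappa_T .$$

There are at most $|\mathcal C|/x$ pairs. By the Cauchy–Schwarz inequality and (5),

$$\sum_{(C,T)}\frac{\sqrt{a_{C,T}\,b_{C,T}}}{g_T}\le\Big(\frac{|\mathcal C|}x\cdot160\,\Lambda\,x^{13/2}\Big)^{1/2}=O(\ell^2x^{5/4})\le x .$$

With (10) and (11), this gives $\mathbf E\|\rho-\bar\nu\|\le F+13x$. The remaining samples are independent of $\mathcal C$, so, given the centers,

$$\mathbf E\|\nu-\bar\nu\|=\frac12\sum_C\mathbf E|\hat p_C-\rho(C)|\le\frac12\sqrt{\frac{|\mathcal C|}{n-N}}\le x .$$

The first claim follows.

*Step 7: the policy.* Let $\mu_E=\rho\otimes\pi_E$ and $\eta=\|\nu-\rho\|+\epsilon_C$. We have $\mu_E\in\mathcal D$ and $\|\mu_E-\nu\otimes\pi_C\|\le\eta$. The choice of $\hat\mu$ then gives $\|\hat\mu-\mu_E\|\le2\eta$.

The state marginal of $\hat\mu$ is stationary for $\hat\pi$ and lies within $2\eta$ of $\rho$. Markov kernels do not increase total variation. If $\hat\pi$ is started from $\rho$, the law of its state and action at any time is thus within $2\eta$ of $\hat\mu$, and within $4\eta$ of $\mu_E$. The expert's law is $\mu_E$ at all times. Hence $\mathcal L_{R,\gamma}(\hat\pi)\le4\eta$ for all $R$ and $\gamma$. Taking expectations proves the second claim. □

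Steps 1 to 6 use only the two transition matrices. They show that the stationary distribution of any finite Markov chain can be estimated, up to its fragility, from an approximate kernel and a number of samples independent of the number of states.

The stationary start is not essential. Given $\gamma$ and a known initial distribution $\iota$, apply the algorithm to the dynamics $\gamma P(\cdot|s,a)+(1-\gamma)\iota$. The elements of $\mathcal D$ are then the discounted occupancy measures from $\iota$, and Step 7 bounds the loss from $\iota$. The samples, $\epsilon_C$ and $F_E$ then refer to the restarted expert.

We now show that no method avoids the fragility term. Here a *learner* is any randomized procedure, with unlimited computation, that knows $P$, $\gamma$ and $\pi_C$. It receives $n\ge1$ independent pairs from $\rho_E\otimes\pi_E$. It may also query the expert at $n$ adaptively chosen states. It returns a policy, which may depend on the history. Any inverse reinforcement learning method followed by planning is such a learner.

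**Theorem 2.** *Let $M$ be an irreducible chain, $x>0$ and $q\ge2$ an integer. There are dynamics with $q$ actions, a classifier, and a finite set of deterministic experts $\pi_z$ with rewards $R_z$, such that:*

- *each $\pi_z$ is optimal for $R_z$, has chain $M^+$ up to a renaming of states, and satisfies $\epsilon_C\le x$;*
- *for all $\gamma$ close enough to one, every learner has, for some $z$,*

$$\mathbf E\,\mathcal L_{R_z,\gamma}\ge(1-1/q)\big(F_M(x)-5nx\big).$$

*Proof.* Let $\rho$ be the stationary distribution of $M$, and let $\mathcal P$ attain $F_M(x)$. The actions are $1,\dots,q$. The states are the triples $(u,u',b)$, where $(u,u')$ is a possible transition of $M$ and $b$ is an action. Action $a$ leads from $(u,u',b)$ to $(u',u'',a)$, where $u''$ is drawn by one step of $M$ from $u'$. The classifier repeats the last action: $\pi_C(u,u',b)=b$.

Let $z$ assign an action to each cell of $\mathcal P$, and write $z(u)$ for the action of the cell of $u$. Define

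$$\pi_z(u,u',b)=z(u'),\qquad R_z\big((u,u',b),a\big)=\mathbb 1_{\{a=z(u')\}} .$$

This expert always earns $1$, so it is optimal. In its stationary regime the states are $(u,u',z(u))$, so its chain is $M^+$. The classifier errs there only if $u$ and $u'$ lie in different cells. Hence $\epsilon_C\le x$.

Draw $z$ uniformly. Let $(u_t,u_{t+1},b_t)$ be the states visited by the returned policy. The path $(u_t)$, the first two coordinates of the demonstrated states, and all of the learner's randomness are independent of $z$. Once they are fixed, the learner's actions are determined by adaptively reading $z$ on a set $I$ of at most $3n+1$ cells: two per demonstration, one per query, and the cell of $u_0$. The later symbols $b_t$ are its own past actions and reveal nothing more. The unread entries of $z$ remain uniform. Therefore

$$\Pr\big(a_t\ne z(u_{t+1})\big)\ge(1-1/q)\Pr(u_{t+1}\in W),$$

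where $W$ is the union of the cells of mass at most $x$ that are not in $I$. We always have $\rho(W)\ge F_M(x)-(3n+1)x$.

Given $u_0$, the set $W$ is independent of $(u_t)_{t\ge1}$. As $M$ is finite and irreducible, for $\gamma$ near one the distribution $(1-\gamma)\sum_t\gamma^t\Pr(u_{t+1}=\cdot\,|u_0)$ is within $x$ of $\rho$ for every $u_0$. The loss averaged over $z$ is thus at least $(1-1/q)(F_M(x)-(3n+2)x)$, and some $z$ attains this bound. □

In this construction the expert recovers from any wrong action in one step. The lower bound therefore persists under the recoverability assumption of [16].

The two theorems combine as follows. Let $\mathcal M$ be any nonempty family of irreducible chains, and put $F(x)=\sup_{M\in\mathcal M}F_M(x)$ and $F_0=\lim_{x\to0}F(x)$. Consider all MDPs, discount factors, experts and classifiers such that $\epsilon_C\le\delta$ and the expert's chain is $M$ or $M^+$ for some $M\in\mathcal M$, up to a renaming of states. Let $L(\delta,n)$ be the minimax expected loss over these problems.

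**Corollary 1.** *For every family $\mathcal M$,*

$$F_0\ \le\lim_{\delta\to0,\ n\to\infty}L(\delta,n)\ \le\ 4F_0 .$$

*In particular, the loss can be made to vanish uniformly in the horizon and in the size of the MDP if and only if $F_0=0$. Moreover, $L(\delta,n)=O(\delta^c+n^{-c})$ for some $c>0$ if and only if $F(x)=O(x^{c'})$ for some $c'>0$. In both cases, if some learner succeeds, then Alg. 1 succeeds in polynomial time and without queries.*

*Proof.* We first show that

$$F_{M^+}(x)\le F_M(3x)+2x.\tag{12}$$

Take a partition for $M^+$ with cut at most $x$. Let $J_0$ and $J_1$ be the cells of $(U_0,U_1)$ and $(U_1,U_2)$, and let $j(u)$ be the most likely value of $J_1$ given $U_1=u$. Since $J_0$ and $J_1$ are independent given $U_1$,

$$\Pr(J_1\ne j(U_1))\le\Pr(J_1\ne J_0)\le x .$$

By stationarity, $\Pr(J_0\ne j(U_0))\le x$ as well. The partition of $M$ defined by $j$ thus has cut at most $3x$. The laws $p$ of $J_0$ and $p'$ of $j(U_0)$ satisfy $\|p-p'\|\le x$. Hence

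$$\sum_{p_i\le x}p_i\le\sum_{p'_i\le2x}p_i+\sum_{p_i\le x,\ p'_i>2x}(p'_i-p_i)\le\big(F_M(3x)+x\big)+x,$$

which is (12).

Let $\bar x=\max(\delta^{1/17},n^{-1/4})$. When $\bar x\le x_0$, Theorem 1 and (12) give

$$L(\delta,n)\le4F(3\bar x)+68\bar x .$$

Theorem 2, with $q\to\infty$, gives

$$L(\delta,n)\ge F(x)-5nx\qquad\text{for all }0<x\le\delta .$$

Letting $x\to0$ shows that $L(\delta,n)\ge F_0$. The limit exists because $L$ is monotone in each argument, so the first claim follows. The upper bound turns polynomial decay of $F$ into polynomial decay of $L$. The lower bound, with $\delta=x$ and $n=\lceil x^{-1/2}\rceil$, gives the converse. □

## 5 Related Work

Reductions from AL to classification were analyzed in [15,20], where the per-step loss grows with the horizon. DAgger [16] removes this growth for recoverable tasks by retraining on states labeled interactively by the expert. Spencer et al. [17] ask whether cached demonstrations suffice, and give positive answers under conditions such as a bounded density ratio between learner and expert. Corollary 1 gives a necessary and sufficient condition for the version of this question in which the classifier is a black box and the per-step loss has to vanish. It does not give a loss linear in $\epsilon_C$.

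Other guarantees pay for the complexity of a model. This is the reward class in [1], the policy class in [5], and the number of states in [13]. Ciosek [3] plans once, as CSI does, but needs a mixing expert and a number of demonstrations that grows with $|S|$. Replay estimation [18] improves the estimate of the expert's distribution with rollouts of a classifier, using an oracle that indicates where the classifier is reliable. From [9] we take the idea of a cascade built on an arbitrary classifier, and the criterion averaged over $\rho_E$. Our last step is occupancy matching by linear programming, as in [19].

The closest results concern Markov chains. Gaitonde and Mossel [6] recover the stationary distribution of a corrupted chain by PageRank. They assume a spectral gap and a restart distribution that is smooth with respect to the unknown target. Our $m$ is a PageRank vector, but we assume neither condition, and $m$ need not be close to $\rho_E$. Koehler, Lee and Vuong [10] run approximate dynamics from samples, for reversible chains with a higher-order spectral gap. Their error accumulates over a running time that grows with a warm-start parameter, typically with the dimension. Theorem 1 has no such dependence and needs neither reversibility nor a gap. Their method has better exponents and does not enumerate the states.

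Several of our tools are classical. Step 1 is a quantitative form of the proof that nonnegative superharmonic functions of a recurrent chain are constant. Program (1) relaxes a modularity-type objective with a resolution parameter [14], under the constraints used for correlation clustering [2]. Comparing an optimal semidefinite solution with a planted set follows [11], and random hyperplanes come from [7]. Fragility is a relative of hyperfiniteness [4], with pieces measured by probability rather than by cardinality, and of small-set expansion [12].

## 6 Examples

We bound the fragility of three kinds of experts.

### 6.1 A Few Slow Modes

Let $P_E^*$ be the adjoint of $P_E$ in $L^2(\rho_E)$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-(P_E+P_E^*)/2$, with orthonormal eigenfunctions $f_i$. If $\lambda_{k+1}>0$, then

$$F_E(x)\le(k+1/\lambda_{k+1})\,x .$$

Indeed, the flow out of a cell $C$ is

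$$\langle\mathbb 1_C,(I-P_E)\mathbb 1_C\rangle\ge\lambda_{k+1}\Big(\rho_E(C)-\sum_{i\le k}\langle f_i,\mathbb 1_C\rangle^2\Big).$$

If $\rho_E(C)\le x$, then $\langle f_i,\mathbb 1_C\rangle^2\le x\,\langle f_i^2,\mathbb 1_C\rangle$. Summing over these cells gives the bound.

By Theorem 1, the per-step loss is $O\big((k+1/\lambda_{k+1})(\epsilon_C^{1/17}+n^{-1/4})\big)$. This holds however large the $k$ modes are, however rarely the expert switches between them, and whatever traps lie outside its states.

### 6.2 Arbitrarily Many Modes

Suppose the expert's chain is a disjoint union of any number of closed classes, the $j$-th having weight proportional to $j^{-2}$. Suppose that, within a class, every set holding at most half of its mass is left with probability at least $\Phi$ per step. Cells of mass at most $x$ then occupy at most $x/\Phi$ of the classes of weight at least $2x$, in any partition with cut at most $x$. The other classes weigh $O(\sqrt x)$ in total. Thus $F_E(x)\le x/\Phi+O(\sqrt x)$. The loss vanishes polynomially, although this family has no spectral gap of any fixed order.

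### 6.3 Slow Motion in Low Dimension

Suppose the states lie in $\mathbb Z^d$ and each step changes each coordinate by at most one. A randomly shifted grid of cubes of side $b=\lceil d/x\rceil$ has expected cut at most $d/b\le x$. If no state has mass above $x/b^d$, every cube has mass at most $x$, so $F_E(x)=1$. For such an irreducible chain, Theorem 2 gives an environment in which almost all of the reward is lost unless $n$ is of order $1/x$ or more. Positive results for these experts must use further structure, such as smoothness of the policy.

## 7 Conclusion

We have characterized the experts for which an arbitrary accurate classifier, the dynamics and a few demonstrations suffice to imitate at every horizon. The limiting minimax loss equals the limiting fragility within a factor of four. A polynomial-time cascade that plans once attains this bound, and neither more computation nor queries to the expert change which families can be learned.

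The characterization is a worst case over the environments that share the expert's chain, so a particular environment may be easier. It counts demonstrated states rather than whole episodes. The algorithm enumerates the states and returns a policy rather than a reward. The exponents $17$ and $4$ and the constant $x_0$ have not been optimized, and the sharp finite-sample rate remains open.
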